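# How Many Bits Does MaxSim Need? Tight Bounds in Every Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

DESSERT scores a set of vectors from a sketch that encodes each vector separately, with a code length chosen by a union bound. We determine how much any other sketch can save. Suppose a sketch of $m$ unit vectors in $\mathbb R^d$ must estimate their largest inner product with any fixed unit query, with additive error $\varepsilon$ and failure probability $\delta\le1/3$. For $d\ge3$ and $m\le(c_0/\varepsilon)^{(d-1)/2}$, where $c_0>0$ is an absolute constant, we prove that the optimal size is
$$\Theta\!\left(md\,\ln\Big(1+\min\Big\{1,\frac{\ln(m/\delta)}{d}\Big\}\frac{m^{-4/(d-1)}}{\varepsilon^2}\Big)\right)$$
bits. We also determine, up to constant factors, the size of an index that finds the best of $N\ge2$ sets under a small score gap $\Delta$, provided $d\ge4$ and $Nm\le\Delta^{-d/8}$. In high dimension, this shows that DESSERT's number of hash bits is optimal once its dependence on the query length is removed. The main step is a multiscale argument that forces a sketch to store precise information about individual vectors, although it only reports a maximum.

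## 1 Introduction

Late-interaction models such as ColBERT [2] keep one embedding per token and score each query token by its best match in the document, an operation known as MaxSim. Storing these embeddings is a major cost of such systems. Engels, Coleman, Lakshman and Shrivastava [1] proposed DESSERT, which replaces every vector by $L$ locality-sensitive hash values. For $N$ sets of $m$ vectors, a query of $m_q$ vectors and a score gap $\Delta$, their analysis gives
$$L=O\big(\Delta^{-2}\ln(Nm_qm/\delta)\big).$$

The $\ln m$ term comes from their tail bound for the inner aggregation, which protects all $m$ similarity estimates at once. Only the largest of these is ever used. A better sketch might therefore prune vectors, merge them, or encode the set jointly and correct the bias of the maximum. We determine the worst-case gain available to all such methods.

### 1.1 Problem Statement

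All data and query vectors have unit length, and all sets are nonempty. Write
$$s_{\max}(q,S)=\max_{x\in S}\langle q,x\rangle,\qquad F(Q,S)=\frac1{|Q|}\sum_{q\in Q}s_{\max}(q,S).$$
Encoders and decoders are arbitrary measurable maps. They share random bits at no cost, and the decoder has no other access to the data.

**Definition 1.** An *$(\varepsilon,\delta)$-sketch* encodes a set $S$ of at most $m$ vectors in $\mathbb R^d$ as a bit string. For every fixed $S$ and $q$, its decoder returns $s_{\max}(q,S)\pm\varepsilon$ with probability at least $1-\delta$. The least possible string length is $B(m,d,\varepsilon,\delta)$.

**Definition 2.** A *$(\Delta,\delta)$-index* encodes sets $S_1,\dots,S_N$, each of at most $m$ vectors, as one bit string. For every fixed collection and every $Q$ such that $F(Q,S_i)\ge F(Q,S_{i'})+\Delta$ for all $i'\ne i$, its decoder returns $i$ with probability at least $1-\delta$.

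### 1.2 Why are single-vector lower bounds insufficient?

One can place $m$ hard single-vector instances far apart and query them individually. This gives $m$ times the cost of one vector, which is only $\Omega(m/\varepsilon^2)$ in high dimension at constant $\delta$. It says nothing about the union bound.

For some similarities, the union bound really is wasteful. If similarity is equality, separate fingerprints take about $\log(m/\delta)$ bits per element, while a Bloom filter takes $O(\log(1/\delta))$ [14]. To exclude such a saving for inner products, we must use queries for which many vectors compete. We must also handle a decoder that never names the winner and may err in either direction.

**Contributions:**

1. We determine $B(m,d,\varepsilon,\delta)$ up to an absolute constant for $d\ge3$, $\delta\le1/3$ and $m\le(c_0/\varepsilon)^{(d-1)/2}$ (Theorem 1 and Table 1). Beyond this range, the size saturates up to a factor $2^{O(d)}$.
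2. We show that the required precision per coordinate can grow with the set size. For large $d$, $\varepsilon=1/\sqrt d$ and $\delta=1/3$, one vector needs $O(1)$ bits per coordinate. A set of size $3\le m\le e^d$ needs $\Theta(\ln\ln m)$.
3. We determine the optimal index size for $N\ge2$, $d\ge4$, small $\Delta$, $\delta\le1/3$ and $Nm\le\Delta^{-d/8}$ (Theorem 2). The upper bound holds for queries of every length.

| Dimension | Optimal bits per vector |
|---|---|
| $d\ge\varepsilon^{-2}\ln m$ | $\Theta(\varepsilon^{-2}\ln m)$ |
| $\ln m\le d\le\varepsilon^{-2}\ln m$ | $\Theta\big(d\ln(2+\frac{\ln m}{\varepsilon^2d})\big)$ |
| $d\le\ln m$ | $\Theta\big(d\ln(m^{-2/(d-1)}/\varepsilon)\big)$ |

*Table 1: Theorem 1 for $\delta=1/3$, $d\ge3$ and $2\le m\le(c_0/\varepsilon)^{(d-1)/2}$.*

## 2 Related Work

**Multi-Vector Retrieval:** PLAID [3] compresses token embeddings using centroids and residuals, and MUVERA [4] maps a set to one long vector. Recent lower bounds [5, 6] concern the dimension of such single-vector representations, where the decoder is an inner product. We count bits and allow any decoder.

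**Inner Product Sketches:** Binary sketches go back to [8, 9]. Alon and Klartag [7] determined the cost of storing all pairwise inner products of labelled points. Their bound has the form of the first two rows of Table 1, and our upper bounds in those rows use these known codes. Their lower bound counts Gram matrices, so it needs every inner product to be recoverable. The dependence on $\delta$ for one vector is also understood [7, 10, 11]. Lemma 4 is a version of that bound adapted to our reduction.

**Near-Neighbor Sketches and Filters:** Indyk and Wagner [13] prove an $\Omega(\varepsilon^{-2}n\log n)$ bound for identifying an approximate nearest neighbor among $n$ points with polynomially small failure probability. Molinaro, Woodruff and Yaroslavtsev [12] obtain a logarithmic factor when many answers must be correct simultaneously. Distance-sensitive Bloom filters [15] return one bit, but the lower bounds in [16, 17] assume that there are no false negatives. We know of no published bound that gives the $\ln m$ term for a single MaxSim value at constant two-sided error.

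**Convex Approximation:** Bronshtein [18] determined the metric entropy of convex bodies, which explains the saturation at large $m$. Our low-dimensional code combines successive refinement with the coverings of Arya, da Fonseca and Mount [19].

**Proof Techniques:** Hypercontractivity is an established tool for one-way communication [20] and near-neighbor lower bounds [21]. Our second-moment calculation resembles the low-degree method [22]. Revealing coarse scales to the decoder follows augmented indexing [23], and adding information over independent copies follows [24]. The new ingredient is a family of queries that keeps enough vectors in competition at each scale.

## 3 Algorithm

Two codes give the upper bounds. Algorithm 1 treats vectors separately. Its first branch is DESSERT with signed random projections, and its second is the randomized rounding of [7].

> **Algorithm 1: Encoding a vector $x$, with parameter $v\in(0,1]$**
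>
> 1. If $vd>1$, store the signs of $\lceil\pi^2/(4v)\rceil$ shared Gaussian projections of $x$. Estimate $\langle q,x\rangle$ by $\cos(\pi\hat p)$, where $\hat p$ is the fraction of signs on which $q$ and $x$ differ.
> 2. If $vd\le1$, round the coordinates independently and without bias to adjacent multiples of $2\sqrt v$. Store the result $\hat x$, and estimate $\langle q,x\rangle$ by $\langle q,\hat x\rangle$.

Substituting these estimates into $F$ gives an estimate $\hat F$.

Algorithm 2 encodes the convex hull $P$ of $S$. Let $\mathbb B$ be the unit ball. An *$\eta$-envelope* is a convex body $K$ with $P\subseteq K\subseteq(P+\eta\mathbb B)\cap\mathbb B$. For $\eta\le2$ and $\lambda\le1/2$, Appendix A.2 constructs from $(K,\eta,\lambda)$ a list of at most
$$(C_1/\eta)^{(d-1)/2}(10\lambda)^{-d}\tag{1}$$
cells, where $C_1$ is an absolute constant. A suitable selection of at most $m$ cells determines a $5\lambda\eta$-envelope.

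> **Algorithm 2: Encoding a set in low dimension**
>
> 1. Start with $K=\mathbb B$ and $\eta=2$.
> 2. While $\eta>\varepsilon$ and $(C_1/\eta)^{(d-1)/2}\le m$, refine $K$ with $\lambda=1/10$, store the selection as a bitmap, and halve $\eta$.
> 3. If still $\eta>\varepsilon$, refine with $\lambda=\varepsilon/(5\eta)$, and store the selection as a subset of size at most $m$.
> 4. Answer a query $q$ with $\max_{y\in K}\langle q,y\rangle$.

## 4 Theory

We first analyze one maximum and then pass to the search problem. Proofs are in Appendix A, and the standard facts they use are in Appendix B.

**Notation:** The letters $c,C$ denote positive absolute constants that may change between occurrences. Information is measured in nats. We write
$$\Psi(m,d,\varepsilon,\delta)=md\,\ln\Big(1+\min\Big\{1,\frac{\ln(m/\delta)}{d}\Big\}\frac{m^{-4/(d-1)}}{\varepsilon^2}\Big).$$
Multiplying $u>0$ by a constant changes $\ln(1+u)$ by at most a constant factor. We use this throughout.

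### 4.1 Inner Aggregation

**Lemma 1.** *Algorithm 1 uses $O(d\ln(1+1/(vd)))$ bits per vector. For every $Q$ and every $S$ of size at most $m$,*
$$\Pr\big[|\hat F(Q,S)-F(Q,S)|\ge\varepsilon\big]\le2m\,e^{-\varepsilon^2/(2v)}.$$

**Lemma 2.** *For $d\ge3$ and $\varepsilon<1$, Algorithm 2 answers every query within $\varepsilon$ using $O(md\ln(2+m^{-2/(d-1)}/\varepsilon))$ bits. Moreover, $(C/\varepsilon)^{(d-1)/2}$ bits suffice for every $m$.*

For the lower bounds we use an easier task, in which at most one vector exceeds a threshold.

**Definition 3.** An *$(\varepsilon,\delta)$-detector* maps a tuple $X=(x_j)$ of at most $m$ vectors in $\mathbb R^d$ to a random message $M$, and has a decision function $f(M,q,\tau)\in\{0,1\}$. For every $X$, $q$ and $\tau\in[0,1]$, with probability at least $1-\delta$ it outputs

- $0$, if $\langle q,x_j\rangle\le\tau$ for all $j$ (a *no instance*);
- $1$, if $\langle q,x_j\rangle\ge\tau+\varepsilon$ for one $j$ and $\langle q,x_i\rangle\le\tau$ for all $i\ne j$ (a *yes instance*).

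Let $\mathrm{IC}(m,d,\varepsilon,\delta)$ be the supremum, over laws of $X$, of the infimum of $I(X;M)$ over detectors.

This quantity is nondecreasing in $m$ and $d$, and nonincreasing in $\varepsilon$ and $\delta$. A majority vote over $O(1)$ messages, independent given $X$, reduces the error from $1/3$ to any fixed positive constant. It multiplies the information by at most $O(1)$. Taking $M$ to be a sketch together with its shared randomness gives
$$B(m,d,\varepsilon,\delta)\ln2\ \ge\ \mathrm{IC}(m,d,3\varepsilon,\delta).\tag{2}$$

The next two lemmas describe what follows from independent instances.

**Lemma 3.** *For $d\ge3$ and every integer $k\ge1$,*
$$\mathrm{IC}\big(km,\,d,\,\varepsilon k^{-2/(d-1)}/25,\,\delta\big)\ge k\cdot\mathrm{IC}(m,d-1,\varepsilon,\delta).$$

**Lemma 4.** *For $d\ge2$, $\varepsilon\le c$ and $\delta\le1/3$,*
$$\mathrm{IC}(1,d,\varepsilon,\delta)\ge c\,d\ln\Big(1+\frac{\min\{d,\ln(1/\delta)\}}{\varepsilon^2d}\Big).$$

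The main lemma measures the additional cost of competition between vectors.

**Lemma 5.** *For $m\ge C$, $d\ge C\ln m$ and $\varepsilon\le c$,*
$$\mathrm{IC}(m,d,\varepsilon,1/3)\ge c\,md\ln\Big(1+\min\Big\{1,\frac1{\varepsilon^2d}\Big\}\ln m\Big).$$

To prove it, we generate each vector by a random walk with geometrically shrinking steps. At a step of size $s$, we draw a query near the current position of one vector, from a cap that contains $m^{\Theta(s^2)}$ vectors on average. A slight correlation between the query and that vector's next step turns a no instance into a yes instance.

Because the caps overlap heavily, low-degree spherical harmonics cannot detect this correlation for most vectors, even if the decoder is chosen with full knowledge of the data. High-degree harmonics can detect it only at a cost of $\Omega(d)$ nats per vector. These costs add over the steps.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for $d\ge3$, $0<\varepsilon\le c_0$ and $0<\delta\le1/3$. If $1\le m\le(c_0/\varepsilon)^{(d-1)/2}$, then*
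$$B(m,d,\varepsilon,\delta)=\Theta(\Psi(m,d,\varepsilon,\delta))$$
*with absolute implied constants. For larger $m$, we have $(c/\varepsilon)^{(d-1)/2}\le B\le(C/\varepsilon)^{(d-1)/2}$.*

### 4.2 Outer Aggregation

By Lemma 1, averaging over the query costs nothing. In the other direction, one reference set can act as the threshold of a detector for all the other vectors in the collection.

**Theorem 2.** *Let $N\ge2$, $m\ge1$, $d\ge4$, $0<\Delta\le c$, $0<\delta\le1/3$ and $Nm\le\Delta^{-d/8}$. The smallest $(\Delta,\delta)$-index has*
$$\Theta\!\left(Nmd\,\ln\Big(1+\frac1{\Delta^2}\min\Big\{1,\frac{\ln(Nm/\delta)}d\Big\}\Big)\right)$$
*bits. The upper bound holds for queries of every size, and the lower bound holds already for $|Q|=1$.*

## 5 Discussion

When $d\ge\Delta^{-2}\ln(Nm/\delta)$, Theorem 2 gives $\Theta(\Delta^{-2}\ln(Nm/\delta))$ bits per vector. This is DESSERT's number of one-bit hashes with $m_q$ removed. The $\ln m$ term is needed even for two sets and constant failure probability. In much lower dimension, rounding coordinates uses fewer bits than this and is optimal in the range of the theorem.

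The collision probability of signed random projections is the angular similarity $1-\arccos\langle q,x\rangle/\pi$. Our lower bounds apply to this similarity too. An angular error of $\varepsilon$ gives an inner-product error of at most $\pi\varepsilon$. For a one-vector query, an inner-product gap $\Delta$ gives an angular gap of at least $\Delta/\pi$.

**Limitations:** The results concern worst-case space under additive error, and real embeddings may compress better. The constants are too loose to prescribe a bit width at practical sizes. We do not bound query time, and we make no efficiency claim for Algorithm 2. Theorem 2 leaves open the range $Nm>\Delta^{-d/8}$.

## 6 Conclusion

For $d\ge3$ and set sizes up to saturation, we have determined the size of a MaxSim sketch within a constant factor. When $d\ge\ln m$, joint encoding saves at most a constant factor over the best separate encoding of the vectors. Once $m$ is exponential in $d$, the cost per vector falls, at the rate achieved by encoding the convex hull. The sharp constants remain open.

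## Appendix A: Proofs of Main Results

Throughout, $n=d-1$. Integrals and norms on spheres use the uniform probability measure.

### A.1 Proof of Lemma 1

In the first branch, the length is $O(1/v)$, and $d\ln(1+1/(vd))\ge(\ln2)/v$.

In the second branch, $\hat x/(2\sqrt v)$ is an integer vector of norm at most $1/(2\sqrt v)+\sqrt d$. Unit cubes around such vectors have disjoint interiors and lie in a ball of radius $1/(2\sqrt v)+\frac32\sqrt d$. Comparing volumes, there are at most $(C+C/\sqrt{vd})^d$ such vectors. Since $vd\le1$, this gives the stated length.

Let $e_{q,x}$ be the error of one estimate. Two signs differ with probability $\arccos\langle q,x\rangle/\pi$, and $p\mapsto\cos\pi p$ is $\pi$-Lipschitz. In both branches, Hoeffding's lemma therefore gives $\mathbb E e^{\theta|e_{q,x}|}\le2e^{\theta^2v/2}$ for $\theta>0$. By convexity,
$$\mathbb E e^{\theta|\hat F-F|}\le\frac1{|Q|}\sum_{q\in Q}\mathbb E e^{\theta\max_x|e_{q,x}|}\le2m\,e^{\theta^2v/2}.$$
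Apply Markov's inequality with $\theta=\varepsilon/v$. ∎

### A.2 Proof of Lemma 2

**Refinement.** Let $K$ be an $\eta$-envelope. Apply (B5) with $\gamma=\eta/2$. Since $K$ has diameter at most $2$, we obtain at most $C^d\eta^{-n/2}$ bodies $z_i+R_i$ that cover $K$, with $R_i=-R_i$ and
$$z_i+2R_i\subseteq K+\eta\mathbb B\subseteq P+2\eta\mathbb B.$$
By the usual volume argument, each body is covered by at most $(3/\lambda)^d$ translates of $\lambda R_i$. These translates are the cells. Their number is at most (1) for a suitable $C_1$. The encoder and decoder agree in advance on one list for each $(K,\eta,\lambda)$.

For each $x\in S$, choose a body $z_i+R_i$ containing $x$, and select one of its cells containing $x$. Since $x+R_i\subseteq z_i+2R_i$ and $x\in P$, this cell lies in
$$x+2\lambda R_i=(1-2\lambda)x+2\lambda(x+R_i)\subseteq P+4\lambda\eta\mathbb B.$$
Take the convex hull of the selected cells, add $\lambda\eta\mathbb B$, and intersect with $\mathbb B$. The result contains $P$ and has nonempty interior, so it is a $5\lambda\eta$-envelope. The algorithm therefore ends with an $\varepsilon$-envelope and answers every query within $\varepsilon$.

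**Length.** The bitmap bounds $(C_1/\eta)^{n/2}$ at least double in each round, so step 2 uses at most $2m$ bits.

Put $w=m^{-2/n}$. If step 3 runs, then $\varepsilon<\eta<C_1w$. The number of cells is at most $U=(C_1/\eta)^{n/2}(\eta/\varepsilon)^d$, and
$$1\le U/m=(C_1w/\eta)^{n/2}(\eta/\varepsilon)^d\le(C_1w/\varepsilon)^d.$$
There are at most $(eU/m)^m$ selections, which proves the first bound.

For the second bound, continue halving with bitmaps until $\eta\le\varepsilon$. This costs at most $2(C_1/\varepsilon)^{n/2}$ bits. ∎

### A.3 Proof of Lemma 3

Let $r=k^{-1/n}/5$. By (B1), the points of the sphere within distance $5r$ of a given point have measure at most $(5r)^n=1/k$. Hence there are unit vectors $z_1,\dots,z_k$ at pairwise distance at least $5r$. Choose linear isometries $U_i:\mathbb R^{d-1}\to z_i^\perp$, and put
$$E_i(x)=\sqrt{1-r^2}\,z_i+rU_ix.$$
Then $\langle E_i(q),E_i(x)\rangle=1-r^2+r^2\langle q,x\rangle$. Also $\|E_i(x)-z_i\|\le\sqrt2\,r$. Images under different maps are thus at distance at least $2r$, and their inner product is at most $1-2r^2$.

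Draw independent tuples $X^1,\dots,X^k$ from any given law in dimension $d-1$. Apply an $(r^2\varepsilon,\delta)$-detector to the concatenation of the tuples $E_i(X^i)$.

For each $i$, this gives an $(\varepsilon,\delta)$-detector for $X^i$. The other tuples serve as the encoder's private randomness, and the query $(q,\tau)$ is replaced by $(E_i(q),1-r^2+r^2\tau)$. By independence, $I(X^1,\dots,X^k;M)\ge\sum_iI(X^i;M)$. Taking the infimum over detectors and the supremum over laws proves the lemma. ∎

### A.4 A Random Walk on the Sphere

Lemmas 4 and 5 use the same construction. Put $s_t=2^{-t-1}$. Draw $y^0$ uniformly from the unit sphere of $\mathbb R^d$. For $t=1,\dots,J$, draw a uniform unit vector $g^t\perp y^{t-1}$ and set
$$y^t=\sqrt{1-s_t^2}\,y^{t-1}+s_tg^t.$$
The endpoint $x=y^J$ and all the $y^t$ are uniformly distributed.

We generate $x_1,\dots,x_m$ by independent walks. Let $Z_t$ be the history of all walks before step $t$. The message depends on the walks only through $X$, and the vectors $g^t_j$ are independent given $Z_t$. The chain rule and (B3) give
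$$I(X;M)\ge\sum_{t=1}^J\sum_{j=1}^mI(g_j^t;M\mid Z_t).\tag{3}$$
All queries below are independent of $M$ given the walks, so the detector's error guarantee applies to them. We write $T_\rho$ for the heat operator of (B2) on the unit sphere of $(y^{t-1})^\perp$.

**Claim.** *Fix $t$ and $A\in[0,1/10]$, and write $s=s_t$. Draw $z$ from the kernel of $T_\rho$ at $g^t$, independently of later steps. Let $q=Ay^{t-1}+\sqrt{1-A^2}\,z$. With probability at least $1-40/(n\rho^2)$,*
$$\langle q,x\rangle\ge(1-2s^2)A+0.38\,s\rho.\tag{4}$$

*Proof.* Unrolling the walk gives
$$\langle q,x\rangle=\kappa\Big(\sqrt{1-s^2}\,A+s\sqrt{1-A^2}\,\langle z,g^t\rangle\Big)+\xi,$$
where $\kappa=\prod_{u>t}\sqrt{1-s_u^2}\ge1-s^2/3$. Here $\xi$ is a sum of the terms $s_u\langle q,g^u\rangle$, $u>t$, with deterministic coefficients in $[0,1]$.

Given $q$ and the earlier steps, $\langle q,g^u\rangle$ has mean zero and second moment at most $1/n$. Thus $\mathbb E\xi^2\le s^2/(3n)$. By Chebyshev's inequality and (B2), we have $\langle z,g^t\rangle\ge\rho/2$ and $|\xi|\le s\rho/10$, except with probability at most $(4+100/3)/(n\rho^2)$.

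Since $s\le1/4$ and $A\le1/10$, we have $\kappa\sqrt{1-A^2}\ge0.96$ and $\kappa\sqrt{1-s^2}\ge1-2s^2$. This proves (4). ∎

### A.5 Proof of Lemma 4

**Bounded dimension.** Suppose $n<400^2$. It suffices to prove the bound $c\ln(1/\varepsilon)$.

Let $J$ be the largest integer with $\frac23 4^{-J}\ge\varepsilon$. For independent fair bits $b_t$, put $\theta=\sum_{t=1}^Jb_t4^{-t}$ and $x=\theta e_1+\sqrt{1-\theta^2}\,e_2$. The query $e_1$ with threshold $\sum_{u<t}b_u4^{-u}+4^{-t}/3$ recovers $b_t$ with error at most $1/3$. By Fano's inequality, $I(b_t;M\mid b_{<t})\ge c$. Summing over $t$ gives the bound.

**Large dimension.** Now let $n\ge400^2$. By amplification, assume $\delta\le e^{-400}$. Put
$$\ell=\min\{\ln(1/\delta),n/400\}\ge400,\qquad\beta=\sqrt{\ell/n},\qquad\rho=20\beta\le1.$$
First suppose $\beta\ge4\varepsilon$. Use the walk with the largest $J$ such that $s_J\beta\ge\varepsilon$. Then $J\ge1$ and $J\ge c\ln(1+\beta^2/\varepsilon^2)$.

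Fix $t\le J$, and put $s=s_t$ and $\tau=6s\beta$. For unit $z\perp y^{t-1}$, let $\phi(z)=f(M,z,\tau)$, and let $\bar\phi$ be the mean of $\phi$.

The projection of $x$ onto $(y^{t-1})^\perp$ has norm at most $\sum_{u\ge t}\sqrt2\,s_u\le3s$. By (B1), a uniform $z$ gives a no instance except with probability at most $e^{-2(n-1)\beta^2}\le e^{-\ell}$. Hence $\mathbb E\bar\phi\le2e^{-\ell}$.

If instead $z$ is drawn from $T_\rho$ at $g^t$, the claim with $A=0$ gives $\langle z,x\rangle\ge7s\beta\ge\tau+\varepsilon$, except with probability at most $1/(10\ell)$. Hence $\mathbb E\,T_\rho\phi(g^t)\ge0.9$.

By Markov's inequality, the event
$$\bar\phi\le e^{-\ell/2}\quad\text{and}\quad T_\rho\phi(g^t)\ge1/2$$
has probability at least $0.7$.

Suppose now that $g^t$ is resampled independently of $M$ given $Z_t$. When $\bar\phi\le e^{-\ell/2}$, (B2) gives $\|T_\rho\phi\|_p\le e^{-\ell/4}$ for $p=1+\rho^{-2}$. The event then has probability at most $(2e^{-\ell/4})^p$. By (B3),
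$$I(g^t;M\mid Z_t)\ge0.7\,p\,(\ell/4-\ln2)-\ln2\ge c\,p\ell\ge cn.$$
Summing in (3) proves the lemma when $\beta\ge4\varepsilon$.

If $\beta<4\varepsilon$, restrict to dimension $n'+1$, where $n'=\lfloor\ell/(16\varepsilon^2)\rfloor<n$. For small $\varepsilon$ we have $n'\ge400\ell$, so the argument applies with the same $\ell$. It gives
$$\mathrm{IC}\ge cn'\ge c\ell/\varepsilon^2\ge c\,d\ln\big(1+\ell/(\varepsilon^2d)\big).\qquad∎$$

### A.6 Proof of Lemma 5

By amplification, assume that the detector has error $0.01$.

**Parameters.** Let $\mathrm{cap}(a)$ be the measure of $\{q:\langle q,e_1\rangle\ge a\}$. Define $\tau$ by $\mathrm{cap}(\tau)=1/(100m)$. This is the only threshold we use. By (B1) and the hypotheses, with $C$ large,
$$c\ln m\le n\tau^2\le2\ln(50m),\qquad\tau\le1/500,\qquad n\tau^2\ge6400.$$
In particular, there is a constant $c_1>0$ such that $\tau\ge16\varepsilon$ whenever $d\le c_1\varepsilon^{-2}\ln m$. We assume this bound on $d$ until the last paragraph.

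Run the walks with the largest $J$ such that $s_J^2\ge\max\{\varepsilon/\tau,\,400/(n\tau^2)\}$. Then $J\ge1$, and
$$J\ge c\ln\big(1+\min\{\tau/\varepsilon,\,n\tau^2\}\big)\ge c\ln\Big(1+\min\Big\{1,\frac1{\varepsilon^2d}\Big\}\ln m\Big).\tag{5}$$
By (3), it suffices to show that each step contributes at least $cmn$.

Fix $t\le J$, and write $s=s_t$, $y_j=y_j^{t-1}$ and $g_j=g_j^t$. Put
$$h=s^2n\tau^2\ge400,\qquad\rho=20s\tau\le0.01,\qquad k=\lfloor h/40\rfloor.$$
Note that $n\rho^2=400h$ and $k\le n$.

Define $a$ by $\mathrm{cap}(a)=e^h/m$. Since $e^h\le(50m)^{1/8}\le m/2$, we have $0\le a<\tau$. By (B1),
$$\tau^2-a^2\le2(h+\ln100)/n\le4s^2\tau^2,\qquad\text{so}\qquad a\ge(1-4s^2)\tau.\tag{6}$$

**Two query distributions.** Let $A$ be an independent variable distributed as the first coordinate of a uniform unit vector, conditioned to be at least $a$. For an index $j$, consider the query
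$$q=Ay_j+\sqrt{1-A^2}\,z,$$
where $z$ is a unit vector orthogonal to $y_j$. In a *null* query, $z$ is uniform. In a *planted* query, $z$ is drawn from $T_\rho$ at $g_j$.

In both cases, the vectors $x_i$ with $i\ne j$ are uniform and independent of $q$. They all score at most $\tau$, except with probability at most $m\,\mathrm{cap}(\tau)=0.01$.

A null query is distributed as an independent uniform vector conditioned on $\langle q,y_j\rangle\ge a$. Therefore
$$\Pr[\langle q,x_j\rangle>\tau]\le\mathrm{cap}(\tau)/\mathrm{cap}(a)\le0.01,$$
and the detector outputs $1$ with probability at most $0.03$.

For a planted query, $A\le\tau$ except with probability at most $0.01$. Given such an $A$, (4) fails with probability at most $1/(10h)$. When it holds, (6) gives
$$\langle q,x_j\rangle\ge(1-6s^2)\tau+7.6\,s^2\tau\ge\tau+\varepsilon.$$
So the detector outputs $1$ with probability at least $0.96$.

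For any measurable function $\psi$ from the sphere to $[0,1]$, define
$$\phi_j^\psi(z)=\mathbb E_A\,\psi\big(Ay_j+\sqrt{1-A^2}\,z\big)$$
on the unit sphere of $y_j^\perp$. Expand $T_\rho\phi_j^\psi$ in spherical harmonics. Let $\mathrm{lo}_j(\psi)$ be the value at $g_j$ of its part of degrees $1,\dots,k$. Let $\mathrm{hi}_j(\psi)$ be the value at $g_j$ of its part of degree above $k$.

For $\psi_M=f(M,\cdot,\tau)$, the sum
$$D_j=\mathrm{lo}_j(\psi_M)+\mathrm{hi}_j(\psi_M)=T_\rho\phi_j^{\psi_M}(g_j)-\int\phi_j^{\psi_M}$$
is the planted acceptance probability minus the null acceptance probability, given the walks and $M$. Thus
$$D_j\le1,\qquad\mathbb ED_j\ge0.9.\tag{7}$$

**Low degrees.** We show that
$$\mathbb E\sup_\psi\frac1m\sum_j|\mathrm{lo}_j(\psi)|\le0.1.\tag{8}$$
The supremum allows $\psi$ to depend arbitrarily on the data.

Let $K_j(z,g)$ be the kernel of $T_\rho$ restricted to degrees $1,\dots,k$. By (B2), the quantity $V=\int K_j(z,g)^2\,dg$ does not depend on $z$, and
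$$V\le\sum_{i=1}^k\frac{(2n\rho^2)^i}{i!}=\sum_{i=1}^k\frac{3200^i(h/4)^i}{i!}\le3200^ke^{h/4}\le e^{h/2}.$$
Let $z_j(q)$ be the normalized projection of $q$ onto $y_j^\perp$. Then
$$\mathrm{lo}_j(\psi)=\int\psi(q)W_j(q)\,dq,\qquad W_j(q)=\frac{\mathbf 1\{\langle q,y_j\rangle\ge a\}}{\mathrm{cap}(a)}\,K_j(z_j(q),g_j).$$
For fixed $q$, averaging over $g_j$ and then over the uniform $y_j$ gives $\mathbb EW_j(q)^2=V/\mathrm{cap}(a)$. For independent random signs $\zeta_j$, the Cauchy–Schwarz inequality now gives
$$\mathbb E\sup_\psi\frac1m\sum_j\zeta_j\mathrm{lo}_j(\psi)\le\int\mathbb E\Big|\frac1m\sum_j\zeta_jW_j(q)\Big|\,dq\le\sqrt{\frac V{m\,\mathrm{cap}(a)}}\le e^{-h/4}.$$

Condition on $y_1,\dots,y_m$, so that the $g_j$ are independent. For fixed $\psi$ we have $\mathbb E_{g_j}|\mathrm{lo}_j(\psi)|\le\rho$, because $T_\rho$ multiplies every positive degree by at most $\rho$. Apply (B4) and then average over the $y_j$. The left side of (8) is at most $\rho+2e^{-h/4}\le0.1$, as claimed.

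**High degrees.** Let $\mathcal E_j$ be the event $|\mathrm{hi}_j(\psi_M)|\ge1/4$. Since $D_j\le1$,
$$D_j\le|\mathrm{lo}_j(\psi_M)|+\tfrac14+\mathbf 1_{\mathcal E_j}.$$
By (7) and (8), $\sum_j\Pr[\mathcal E_j]\ge m/2$.

The function $\phi=\phi_j^{\psi_M}$ is determined by $(Z_t,M)$. Let $\phi^{>k}$ be its part of degree above $k$, and put $p=1+1/(4\rho^2)$. By (B2),
$$\|T_\rho\phi^{>k}\|_p=\|T_{2\rho}T_{1/2}\phi^{>k}\|_p\le\|T_{1/2}\phi^{>k}\|_2\le2^{-k-1}.$$
If $g_j$ were resampled independently of $M$ given $Z_t$, Markov's inequality would therefore bound the probability of $\mathcal E_j$ by $2^{-(k-1)p}$. By (B3),
$$I(g_j;M\mid Z_t)\ge\big(\Pr[\mathcal E_j]\,(k-1)p-1\big)\ln2.$$

**Combining the bounds.** We have $k-1\ge h/50$ and $p\ge n/(1600h)$, so $(k-1)p\ge n/80000$. Also $(k-1)p\ge9$. Summing over $j$,
$$\sum_jI(g_j;M\mid Z_t)\ge m\Big(\frac{(k-1)p}2-1\Big)\ln2\ge cmn.$$
With (3) and (5), this proves the lemma for $d\le c_1\varepsilon^{-2}\ln m$.

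For larger $d$, restrict to dimension $d'=\lfloor c_1\varepsilon^{-2}\ln m\rfloor$, which is at least $C\ln m$ for small $\varepsilon$. The case just proved gives
$$\mathrm{IC}\ge cmd'\ge cm\varepsilon^{-2}\ln m\ge c\,md\ln\Big(1+\frac{\ln m}{\varepsilon^2d}\Big).\qquad∎$$

### A.7 Proof of Theorem 1

Put $w=m^{-2/n}$. The first range of $m$ is the range in which $\varepsilon/w\le c_0$.

**Upper bound.** If $\ln(m/\delta)\le d$, then $w^2\ge e^{-6}$. Lemma 1 with $v=\varepsilon^2/(2\ln(2m/\delta))$ gives $O(\Psi)$ bits. Otherwise $\Psi=md\ln(1+w^2/\varepsilon^2)$ with $w/\varepsilon\ge1$, and Lemma 2 gives $O(\Psi)$ bits.

**Lower bound.** We prove that, for a small constant $c_2>0$ and all $d\ge3$ and $\delta\le1/3$,
$$\mathrm{IC}(m,d,\varepsilon,\delta)\ge c\,\Psi(m,d,\varepsilon,\delta)\qquad\text{whenever }\varepsilon\le c_2m^{-2/(d-1)}.\tag{9}$$
By (2), this suffices with $c_0=c_2/3$.

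Put $\varepsilon'=25\varepsilon/w\le25c_2$. For any $1\le m'\le m$, Lemma 3 with $k=\lfloor m/m'\rfloor$ and monotonicity give
$$\mathrm{IC}(m,d,\varepsilon,\delta)\ge\frac m{2m'}\,\mathrm{IC}(m',n,\varepsilon',\delta).\tag{10}$$
Write $\mathrm{IC}$ for the left side. Let $u=1/(\varepsilon'^2n)$ and $\Phi(\ell)=mn\ln(1+\ell u)$. The function $\Phi$ is increasing and subadditive.

Taking $m'=1$ in (10) and applying Lemma 4,
$$\mathrm{IC}\ge c\,\Phi(\min\{n,\ln(1/\delta)\})\ge c\,\Phi(1).\tag{11}$$
We next show that
$$\mathrm{IC}\ge c\,\Phi(\min\{n,\ln m\}).\tag{12}$$
If $\min\{n,\ln m\}$ is below a large constant, this follows from (11). Otherwise take $m'=\min\{m,\lfloor e^{n/C}\rfloor\}$, with $C$ from Lemma 5. Then $\ln m'\ge c\min\{n,\ln m\}$, and (10) and Lemma 5 give
$$\mathrm{IC}\ge c\,mn\ln\big(1+\min\{1,u\}\ln m'\big).$$
Since $1+\ell u\le(1+\ell\min\{1,u\})(1+u)$, averaging this bound with $\mathrm{IC}\ge c\,\Phi(1)$ proves (12).

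By subadditivity, (11) and (12) give $\mathrm{IC}\ge c\,\Phi(\min\{n,\ln(m/\delta)\})\ge c\,\Psi$. This is (9).

**Saturation.** For larger $m$, the upper bound is in Lemma 2. For the lower bound, let $m_0=\lfloor(c_0/\varepsilon)^{n/2}\rfloor\ge1$. Monotonicity and the first part give
$$B\ge c\,\Psi(m_0,d,\varepsilon,\delta)\ge c\,m_0d\ln(1+1/d)\ge(c/\varepsilon)^{n/2}.\qquad∎$$

### A.8 Proof of Theorem 2

**Upper bound.** If $\ln(Nm/\delta)\le d$, use Algorithm 1 with $v=\Delta^2/(8\ln(2Nm/\delta))$. By Lemma 1, with probability at least $1-\delta$ all $N$ scores have error below $\Delta/2$. The largest estimate then identifies the best set.

Otherwise, round every vector to a fixed $\Delta/3$-net, using $O(d\ln(1/\Delta))$ bits per vector.

**Lower bound.** Put $m_*=(N-1)m$ and $\varepsilon=4\Delta$. We turn an index into an $(\varepsilon,\delta)$-detector for at most $m_*$ vectors in $\mathbb R^{d-1}=e_d^\perp$.

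Distribute the vectors among $S_1,\dots,S_{N-1}$, and put $-e_d$ in any set left empty. Let $S_N=\{e_d\}$. To answer $(q,\tau)$, query the index with the normalization of $q+(\tau+\varepsilon/2)e_d$, a vector of norm at most $2$. Output $0$ exactly when the index returns $N$.

In a no instance, $S_N$ beats every other set by at least $\varepsilon/4=\Delta$. In a yes instance, the set containing the exceptional vector does. The index therefore has at least $\mathrm{IC}(m_*,d-1,4\Delta,\delta)/\ln2$ bits.

Put $w_*=m_*^{-2/(d-2)}$. Since $d\ge4$, we have $m_*\le\Delta^{-d/8}\le\Delta^{-(d-2)/4}$, so $w_*\ge\sqrt\Delta$. Thus (9) applies for small $\Delta$. There are two cases.

- If $\ln m_*\le d$, then $w_*^2\ge e^{-8}$. Also $m_*\ge Nm/2$ and $\ln(m_*/\delta)\ge c\ln(Nm/\delta)$, so (9) gives the stated bound.
- If $\ln m_*>d$, the minima in (9) and in the theorem both equal $1$. Then $w_*^2/\Delta^2\ge1/\Delta$, and (9) gives $\Omega(Nmd\ln(1/\Delta))$, which is again the stated bound. ∎

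## Appendix B: Background on Spheres, Information and Coverings

**(B1) Caps.** On the unit sphere of $\mathbb R^d$, for $0\le a\le b<1$,
$$\frac{\mathrm{cap}(b)}{\mathrm{cap}(a)}\le\Big(\frac{1-b^2}{1-a^2}\Big)^{(d-1)/2}\le e^{-(d-1)(b^2-a^2)/2},\qquad\mathrm{cap}(0)=\tfrac12.$$
To see this, write $\mathrm{cap}(a)=c_d\int_a^1(1-u^2)^{(d-3)/2}du$, where $c_d=\Theta(\sqrt d)$. Substituting $1-u^2=(1-a^2)v$ gives
$$\frac{\mathrm{cap}(a)}{(1-a^2)^{(d-1)/2}}=\frac{c_d}2\int_0^1\frac{v^{(d-3)/2}\,dv}{\sqrt{1-(1-a^2)v}},$$
which decreases in $a$. Integrating only over $[b,b+d^{-1/2}]$ also gives $\mathrm{cap}(b)\ge ce^{-2db^2}$ for $d\ge16$ and $0\le b\le1/4$.

**(B2) The heat semigroup.** On the unit sphere of $\mathbb R^n$, $n\ge3$, let $T_\rho$ be the heat operator at time $\ln(1/\rho)/(n-1)$, for $0<\rho\le1$. It is a symmetric Markov operator, and $T_\rho T_{\rho'}=T_{\rho\rho'}$. It multiplies harmonics of degree $i$ by
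$$\lambda_i=\rho^{i(i+n-2)/(n-1)}\le\rho^i.$$
Mueller and Weissler [25] proved that $\|T_\rho\phi\|_{1+\rho^{-2}}\le\|\phi\|_2$.

The harmonics of degree $i\le n$ form a space of dimension $N_i\le\binom{n+i-1}i\le(2n)^i/i!$. By the addition formula, the kernel $K$ of $T_\rho$ restricted to degrees $1,\dots,k$ satisfies $\int K(z,g)^2dg=\sum_{i=1}^k\lambda_i^2N_i$ for every $z$.

If $z$ is drawn from the kernel of $T_\rho$ at $g$, then $\mathbb E\langle z,g\rangle=\rho$ and $\mathbb E\langle z,g\rangle^2=1/n+\lambda_2(1-1/n)$. The variance of $\langle z,g\rangle$ is therefore at most $1/n$.

**(B3) Information.** If $g_1,\dots,g_m$ are independent given $Z$, then
$$I(g_1,\dots,g_m;M\mid Z)\ge\sum_jI(g_j;M\mid Z).$$
Suppose an event has probability $\pi_1$ under the law of $(Z,g,M)$, and probability at most $\pi_0$ when $g$ is resampled independently of $M$ given $Z$. Data processing for relative entropy gives
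$$I(g;M\mid Z)\ge\pi_1\ln(1/\pi_0)-\ln2.$$

**(B4) Symmetrization and contraction [26].** Let $U_1,\dots,U_m$ be independent, separable, bounded real processes indexed by $\psi$, and let $\zeta_j$ be independent random signs. Then
$$\mathbb E\sup_\psi\sum_j\big(|U_j(\psi)|-\mathbb E|U_j(\psi)|\big)\le2\,\mathbb E\sup_\psi\sum_j\zeta_j|U_j(\psi)|\le2\,\mathbb E\sup_\psi\sum_j\zeta_jU_j(\psi).$$
In our application, separability holds because each $\mathrm{lo}_j$ is a continuous linear functional on $L^2$.

**(B5) Economical coverings [19].** Let $K\subset\mathbb R^d$ be a convex body, and let $0<\gamma\le1$. Then $K$ can be covered by at most $2^{O(d)}\gamma^{-(d-1)/2}$ centrally symmetric convex bodies with the following property. When any one of them is dilated by $2$ about its own center, it lies in the dilation of $K$ by $1+\gamma$ about the centroid of $K$.
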